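# Sum Rate Maximization under an Interference Temperature Limit: Convex Relaxation and Approximation Thresholds

Claude

*Autonomous unpublished manuscript*

***Abstract*—Interference temperature constraints protect the receivers of a cognitive radio network. We ask how much they also simplify weighted sum rate maximization. Suppose that the weights sum to one and that the interference plus noise at every receiver is at most $\theta$ times the noise. We give a convex relaxation whose solution is feasible and achieves at least $\Psi_\theta(R^\star)$, where $R^\star$ is the optimal value and $\Psi_\theta$ is an explicit function that depends on neither the number of users nor the channel gains. This solution is within a factor $\theta$ of the optimum and within $\sigma(\theta)$ nats of it, where $\sigma$ is the logarithm of Specht's ratio (0.06 nats at 3 dB). Unless P = NP, no polynomial-time algorithm improves the factor $\theta$, or improves $\Psi_\theta$ anywhere below an explicit threshold. For $\theta\le2+\sqrt5$, none reduces the loss $\sigma(\theta)$ by more than $(\log\theta)^4/288$. For large $\theta$, the loss can be asymptotically halved: water-filling followed by one geometric program loses at most $\log(1+\sqrt\theta)+1/e$ nats. The leading constant $1/2$ is optimal under the Unique Games Conjecture and NP ⊄ BPP.**

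***Index Terms*—Optimization, convex relaxation, cognitive radio networks, interference temperature, hardness of approximation.**

## I. Introduction

Spectrum sharing in a cognitive radio network is regulated by limiting the interference temperature, i.e., the interference plus noise at a receiver. Zheng and Tan [1] studied weighted sum rate maximization under such limits together with power budgets. They converted both kinds of constraints to spectral radius constraints, and obtained a convex relaxation that is exact when certain quasi-inverse matrices are nonnegative. Their method treats the two kinds of constraints alike. However, a temperature limit bounds the very quantity that makes the problem nonconvex. In this paper, we ask what sum rate can be guaranteed in polynomial time for a given temperature limit.

The authors in [2] proved that sum rate maximization is NP-hard. Global algorithms such as those in [1], [3] take exponential time in the worst case. Local methods [4]–[6], including the recent one in [7], guarantee only stationarity. The authors in [8] derived performance bounds that depend on the spectral data of the instance. The authors in [9], [10] gave sufficient conditions for a convex rate region and an optimal algorithm under such conditions. Constant-factor algorithms are known for maximizing the number of links that meet an SINR target under geometric path loss [11], [12]. We know of no earlier work that determines the approximability of the sum rate in terms of the interference temperature.

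Let $\theta$ bound the ratio of interference plus noise to noise at every receiver. Our contributions are the following.

1) We give a convex relaxation and a closed-form guarantee $\Psi_\theta$ for its solution. Unless P = NP, this guarantee is exactly optimal for all optimal values up to an explicit threshold. In particular, the optimal approximation ratio is $\theta$.

2) For $\theta\le2+\sqrt5$ (about 6.3 dB), we determine the optimal additive loss to within $(\log\theta)^4/288$ nats, assuming P ≠ NP.

3) We give a second algorithm whose loss is $\frac12\log\theta+O(1)$. Its leading term is optimal under the Unique Games Conjecture and NP ⊄ BPP.

4) If lower bounds on sums of powers are also admitted as constraints, then $\Psi_\theta$ is optimal everywhere, for every $\theta$, unless P = NP.

The ratio $\theta$ by itself is easily attained by ignoring interference. Likewise, the additive bound of our first algorithm already follows from the classical chord relaxation of global optimization [13]. What is new is the curve $\Psi_\theta$, the guarantee of the second algorithm, and the matching hardness. Measuring an algorithm by a curve follows work on Max-Cut [14]. Our reductions start from the hardness theorems in [15], [16].

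Section II gives the system model and Section III states the problem. Section IV presents the algorithms and Section V the hardness results. Section VI evaluates the bounds and Section VII concludes. The proofs are collected in the Appendix.

Vectors and matrices are in boldface, $\mathbf 1$ is the all-one vector, and vector inequalities are entrywise. Logarithms are natural, and $0\log(1+x/0)=0$.

## II. System Model

We use the model of [1]. There are $L$ primary and secondary users, each treating interference as noise. Let $G_{lj}\ge0$ be the gain from transmitter $j$ to receiver $l$, with $G_{ll}>0$, and let $n_l>0$ be the noise power. We write $p_l$ for the transmit power multiplied by $G_{ll}/n_l$. Put $F_{ll}=0$ and $F_{lj}=G_{lj}n_j/(G_{jj}n_l)$ for $j\ne l$. The interference temperatures, in units of the noise, and the signal-to-interference-and-noise ratios (SINRs) are

$$\mathbf q=\mathbf 1+\mathbf F\mathbf p,\qquad \gamma_l=p_l/q_l. \tag{1}$$

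The power budgets and the interference temperature constraints define the set

$$\mathcal F=\{\mathbf p\ge\mathbf 0\mid \mathbf a_i^\top\mathbf p\le\bar p_i,\ i=1,\dots,K;\ \ \mathbf b_m^\top\mathbf q\le\bar q_m,\ m=1,\dots,M\}, \tag{2}$$

where $\mathbf a_i,\mathbf b_m\ge\mathbf 0$. We assume that $\mathcal F$ is nonempty and bounded. Lowering any power preserves feasibility.

*Assumption 1:* Every $\mathbf p\in\mathcal F$ satisfies $\mathbf q\le\theta\mathbf 1$.

Here $\theta>1$ is a fixed rational number, and we write $\kappa=\theta-1$. Assumption 1 concerns all receivers, including the secondary ones. It may be imposed directly or be implied by other constraints. The least valid $\theta$ is found by solving $L$ linear programs.

## III. Problem Statement

Given a probability vector $\mathbf w>\mathbf 0$, the problem is

$$\begin{array}{ll}\text{maximize}&R(\mathbf p)=\sum_{l=1}^L w_l\log(1+p_l/q_l)\\ \text{subject to}&\mathbf p\in\mathcal F.\end{array} \tag{3}$$

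Let $R^\star$ be its optimal value. Let $\Delta^\star(\theta)$ be the infimum of all $\Delta$ such that some polynomial-time algorithm returns a feasible $\mathbf p$ with $R(\mathbf p)\ge R^\star-\Delta$ on every instance satisfying Assumption 1.

All data are rational. We state guarantees for exact solutions of convex programs. The ellipsoid method attains them to within $\epsilon$ in time polynomial in the input size and $\log(1/\epsilon)$.

*Remark 1:* The exactness condition in [1] asks that $\widetilde{\mathbf B}=(\mathbf I+\mathbf B)^{-1}\mathbf B$ be nonnegative and irreducible for the matrix $\mathbf B$ of each constraint. Iterating $\mathbf B=\widetilde{\mathbf B}+\mathbf B\widetilde{\mathbf B}$ then shows that $\mathbf B$ is entrywise positive. For $L\ge2$, an individual power or temperature constraint leaves a zero on the diagonal of its matrix. The condition therefore never covers the limits $q_l\le\theta$.

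## IV. Convex Relaxation and Polynomial-time Algorithms

### A. Convex Relaxation

A temperature $q\in[1,\theta]$ can be written as $q=\alpha+(1-\alpha)\theta$, where $\alpha=(\theta-q)/\kappa$. We relax (3) by letting each receiver treat a fraction $\alpha$ of the band as free of interference and the rest as being at the limit. The user divides its power between the two parts:

$$\hat r(p,q)=\max_{0\le x\le p}\Big\{\alpha\log\Big(1+\frac x\alpha\Big)+(1-\alpha)\log\Big(1+\frac{p-x}{(1-\alpha)\theta}\Big)\Big\}. \tag{4}$$

By water-filling, $\hat r=\alpha\log(1+p/\alpha)$ if $p+q\le\theta$, and $\hat r=\log(p+q)-(1-\alpha)\log\theta$ otherwise.

*Lemma 1:* The function $\hat r$ is concave on $[0,\infty)\times[1,\theta]$, and $\hat r(p,q)\ge\log(1+p/q)$.

**Algorithm 1 (Convex Relaxation Algorithm):**

1) Maximize $\sum_l w_l\,\hat r\big(p_l,1+(\mathbf F\mathbf p)_l\big)$ over $\mathcal F$.
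2) Return the maximizer $\hat{\mathbf p}$ and the maximum $\hat R$.

To describe its performance, define for a water level $W\in[1,\theta]$

$$c(W)=\frac\theta\kappa\Big(\log W-1+\frac1W\Big),\qquad s(W)=\log\Big(1+\frac{W\log W-W+1}\kappa\Big). \tag{5}$$

Their difference at $W=\theta$ is

$$\sigma(\theta)=c(\theta)-s(\theta)=\log\frac{\kappa}{\log\theta}-1+\frac{\log\theta}{\kappa}, \tag{6}$$

which is the logarithm of Specht's ratio [17]. Define $\Psi_\theta$ on $[0,\infty)$ by

$$\Psi_\theta(c(W))=s(W)\quad(1\le W\le\theta),\qquad \Psi_\theta(z)=z-\sigma(\theta)\quad(z\ge c(\theta)). \tag{7}$$

*Lemma 2:* The function $\Psi_\theta$ is well defined and convex, $\Psi_\theta(0)=0$, and its slope increases from $1/\theta$ to $1$. Moreover, $\alpha(W)=c(W)/\log W$ is continuous and strictly increasing on $(1,\theta]$, with $\alpha(1^+)=0$ and $1/2<\alpha(\theta)<1$.

*Theorem 1:* Under Assumption 1, we have $\hat R\ge R^\star$ and

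$$R(\hat{\mathbf p})\ge\Psi_\theta(\hat R)\ge\Psi_\theta(R^\star)\ge\max\{R^\star/\theta,\ R^\star-\sigma(\theta)\}. \tag{8}$$

This remains true if $\mathcal F$ is replaced by any nonempty compact convex set of powers satisfying Assumption 1.

*Remark 2:* If receiver $l$ has its own limit $\theta_l>1$ and this limit is used in (4), the same proof bounds the loss by $\sum_l w_l\sigma(\theta_l)$.

### B. High Temperatures

For large $\theta$, we have $\sigma(\theta)=\log\theta-\log\log\theta-1+o(1)$. The next algorithm halves the leading term by exploiting the freedom to lower powers. Its last step has the same form as an iteration in [5], with a chord in place of a tangent.

**Algorithm 2 (Back-off Algorithm):**

1) Let $\mathbf p^0$ maximize $\sum_l w_l\log(1+p_l)$ over $\mathcal F$. Put $\mathbf q^0=\mathbf 1+\mathbf F\mathbf p^0$ and $\bar\theta=\mathbf w^\top\mathbf q^0$. If $\bar\theta=1$, return $\mathbf p^0$.

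2) Compute
$$\ell_l=\log(\bar\theta q_l^0),\qquad \beta_l=\frac{\log(1+p_l^0)-\log(1+p_l^0e^{-\ell_l})}{\ell_l}.$$

3) Return a solution of the following geometric program, which is convex in the logarithms of the nonzero powers [4]:

$$\begin{array}{ll}\text{maximize}&\sum_{l:\,p_l^0>0}w_l\beta_l\log\gamma_l\\ \text{subject to}&\mathbf p^0/\bar\theta\le\mathbf p\le\mathbf p^0.\end{array} \tag{9}$$

*Theorem 2:* On every instance of (3), Algorithm 2 returns a feasible $\mathbf p$ with

$$R(\mathbf p)\ge R^\star-\log\big(1+\sqrt{\bar\theta}\big)-1/e. \tag{10}$$

*Remark 3:* Assumption 1 gives $\bar\theta\le\theta$. So does the single weighted temperature constraint $\mathbf w^\top\mathbf q\le\theta$.

## V. Hardness of Approximation

### A. Optimality of the Relaxation

Our building block is a small network, called a *cell*, that realizes the two-part band in (4). Let $\alpha=t/k\le1/2$ with positive integers $t,k$, and let $P>0$ be rational. The users of the cell are the $N=\binom kt$ subsets of size $t$ of $\{1,\dots,k\}$. Their gains are

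$$F_{ST}=\frac{\kappa}{P\binom{k-t-1}{t-1}}\ \text{ if }S\cap T=\emptyset,\qquad F_{ST}=0\ \text{ otherwise}. \tag{11}$$

Put

$$R_{\rm yes}=\alpha\log(1+P),\qquad R_{\rm no}=\log\Big(1+\frac{\alpha P}{\theta-\alpha\kappa}\Big). \tag{12}$$

*Lemma 3:* (a) Fix $i\in\{1,\dots,k\}$. If the users containing $i$ have power $P$ and the others are silent, then $\mathbf q\le\theta\mathbf 1$ and the average rate in the cell is $R_{\rm yes}$.

(b) Suppose that $\alpha\kappa<1$, or that $(t,k,P)=(1,2,\kappa)$ and $\theta\le2+\sqrt5$. If all powers are at most $\alpha P$, then the average rate in the cell is at most $R_{\rm no}$.

We link many cells through the temperature limits of primary receivers. It then becomes NP-hard to tell whether all cells can operate as in (a), or nearly all are confined approximately as in (b).

*Theorem 3:* Let $\alpha$ and $P$ satisfy either condition in Lemma 3(b). For every $\epsilon>0$, it is NP-hard to distinguish $R^\star\ge R_{\rm yes}-\epsilon$ from $R^\star\le R_{\rm no}+\epsilon$. This holds even if all gains are positive and the only constraints are $p_l\le P$ and $q_l\le\theta$ for all $l$.

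By Lemma 2, there is a unique $W_0\in(1,\theta)$ with $\alpha(W_0)=\min\{1/2,1/\kappa\}$. Let $c_0=c(W_0)$.

*Corollary 1:* Suppose that P ≠ NP. For the instances satisfying Assumption 1, the following hold.

(a) Let $0<z\le c_0$ and $\epsilon>0$. No polynomial-time algorithm achieves $\Psi_\theta(z)+\epsilon$ on all instances with $R^\star\ge z$.

(b) For no constant $\lambda>1/\theta$ does a polynomial-time algorithm always achieve $\lambda R^\star$.

(c) If $\theta\le2+\sqrt5$, then

$$\sigma(\theta)-\frac{(\log\theta)^4}{288}\ \le\ \log\frac{1+\theta}{2\sqrt\theta}\ \le\ \Delta^\star(\theta)\ \le\ \sigma(\theta). \tag{13}$$

In particular, $\Delta^\star(\theta)\sim\frac18(\log\theta)^2$ as $\theta\to1$.

### B. Optimality of the Back-off Algorithm

At high temperatures we use a quantitative version of the reduction from independent sets in [2].

*Theorem 4:* Suppose that minimum vertex cover on graphs of maximum degree $d$ has no polynomial-time $(1+2\zeta)$-approximation. Then

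$$\Delta^\star(\theta)\ge\zeta\log\theta-\log(1+d). \tag{14}$$

If P ≠ NP, the hypothesis holds for $d=3$ and some $\zeta>0$ [18]. Under the Unique Games Conjecture and NP ⊄ BPP, it holds for every $\zeta<1/2$ and all sufficiently large $d$ [16]. Combining these results with Theorem 2 gives the following.

*Corollary 2:* As $\theta\to\infty$, we have $\Delta^\star(\theta)=\Theta(\log\theta)$ if P ≠ NP. Under the Unique Games Conjecture and NP ⊄ BPP, we have $\Delta^\star(\theta)\sim\frac12\log\theta$.

*Remark 4:* The preprint [19] announces NP-hardness of every factor below two for vertex cover on general graphs. Our reduction needs bounded degree, so we retain the assumptions of [16].

### C. Lower Bounds on Power

The halving in Theorem 2 is impossible when users cannot freely lower their powers.

*Theorem 5:* Admit also constraints of the form $p_l+p_j\ge P$, and keep Assumption 1. If P ≠ NP, then Corollary 1(a) holds for every $z>0$ and every $\theta>1$. The optimal additive loss for this larger class is exactly $\sigma(\theta)$.

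## VI. Numerical Examples

Table I evaluates the bounds in (13). It also lists $c_0$, up to which $\Psi_\theta$ is proved optimal for (3), and $c(\theta)$, beyond which $\Psi_\theta$ is a straight line.

TABLE I. BOUNDS ON THE OPTIMAL LOSS AND RANGE OF EXACT OPTIMALITY (NATS)

| $\theta$ | dB | $\log\frac{1+\theta}{2\sqrt\theta}$ | $\sigma(\theta)$ | $c_0$ | $c(\theta)$ |
|---|---|---|---|---|---|
| 1.5 | 1.8 | 0.0204 | 0.0205 | 0.188 | 0.216 |
| 2 | 3.0 | 0.0589 | 0.0597 | 0.303 | 0.386 |
| 3 | 4.8 | 0.1438 | 0.1484 | 0.437 | 0.648 |
| 4 | 6.0 | 0.2231 | 0.2341 | 0.202 | 0.848 |

With $\theta=2$, one convex program comes within 0.0597 nats of the optimum in a network of any size, whereas coming within 0.0588 nats is NP-hard. Taking $W=3/2$ gives one point of the curve. If $R^\star\ge c(3/2)\approx0.1443$, Algorithm 1 achieves $s(3/2)\approx0.1027$, and guaranteeing any larger constant is NP-hard.

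At 20 dB, the loss bounds of Algorithms 1 and 2 are 2.11 and 2.77 nats. At 40 dB, they are 5.99 and 4.98 nats.

## VII. Conclusion

We quantified how a temperature limit $\theta$ at all receivers governs the approximability of weighted sum rate maximization. Unless P = NP, the optimal ratio is $\theta$, and a single convex relaxation gives the best possible guarantee for every optimal value up to $c_0$. The optimal additive loss is asymptotic to $\log\frac{1+\theta}{2\sqrt\theta}$ as $\theta\to1$ if P ≠ NP, and also as $\theta\to\infty$ under the stronger assumptions of Corollary 2.

For (3), we have not determined the exact additive loss at a fixed $\theta$ or the optimal curve beyond $c_0$. Our hard instances do not have geometric gains, so better guarantees may exist under path loss models.

## Appendix

### A. Proof of Lemma 1

Both terms in (4) are perspectives of concave functions, and $\alpha$ is affine in $q$. Their sum is therefore jointly concave in $(x,p,q)$, and maximizing over $x$ preserves concavity. The choice $x=\alpha p$ gives $\alpha\log(1+p)+(1-\alpha)\log(1+p/\theta)$. This is at least $\log(1+p/q)$, because $\log(1+p/q)$ is convex in $q$. ∎

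### B. Proof of Lemma 2

We have $c(1)=s(1)=0$. For $W>1$,

$$c'(W)=\frac{\theta(W-1)}{\kappa W^2}>0,\qquad s'(W)=\frac{e^{-s(W)}\log W}{\kappa}>0.$$

Thus $\Psi_\theta$ is well defined. Next,

$$\alpha(W)=\frac\theta\kappa\Big(1-\frac{W-1}{W\log W}\Big)=\frac\theta\kappa\Big(1-\int_0^1W^{-x}\,dx\Big)$$

increases strictly from $0$ to $\theta/\kappa-1/\log\theta$. This last value lies in $(1/2,1)$, because the logarithmic mean satisfies $1<\kappa/\log\theta<(1+\theta)/2$.

Write $\alpha=\alpha(W)$. Then $\theta-\alpha\kappa=\theta(W-1)/(W\log W)$, and hence

$$e^{s(W)}-1=\frac{Wc(W)}\theta=\frac{\alpha(W-1)}{\theta-\alpha\kappa}. \tag{15}$$

It follows that

$$\frac{c'(W)}{s'(W)}=\frac{(\theta-\alpha\kappa)e^{s(W)}}W=1+(1-\alpha)\Big(\frac\theta W-1\Big).$$

Both factors in the last product are nonnegative and decreasing in $W$. The ratio therefore decreases from $\theta$ to $1$. Its reciprocal is the slope of $\Psi_\theta$. ∎

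### C. Proof of Theorem 1

Lemma 1 gives $\hat R\ge R^\star$. Fix $(p,q)$ and put $r=\log(1+p/q)$. We claim that

$$r\ge\Psi_\theta(\hat r(p,q)). \tag{16}$$

Suppose first that $r\le s(\theta)$, and choose $W\in[1,\theta]$ with $r=s(W)$. The tangent bound $\log y\le\log W-1+y/W$ shows that the first term in (4) is at most

$$\alpha\Big(\log W-1+\frac1W\Big)+\frac xW=\Big(1-\frac q\theta\Big)c(W)+\frac xW.$$

The second term is at most $(p-x)/\theta\le(p-x)/W$. Therefore

$$\hat r\le c(W)+\frac qW\Big(\frac pq-\frac{Wc(W)}\theta\Big)=c(W),$$

where the equality uses the first identity in (15). Since $\Psi_\theta$ is increasing, (16) follows.

Suppose next that $r>s(\theta)$. The concave function

$$g(y)=\log(1+y\kappa)-y\log\theta \tag{17}$$

has its maximum $\sigma(\theta)$ at $y=1/\log\theta-1/\kappa=1-\alpha(\theta)$. Write the second logarithm in (4) as $\log\big(\theta+\frac{p-x}{1-\alpha}\big)-\log\theta$. Jensen's inequality gives

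$$\hat r\le\log(p+q)-(1-\alpha)\log\theta=r+g(1-\alpha)\le r+\sigma(\theta).$$

This also holds for $\alpha\in\{0,1\}$, where $\hat r=r$. Since $r+\sigma(\theta)>c(\theta)$, we get $\Psi_\theta(\hat r)\le\Psi_\theta(r+\sigma(\theta))=r$. This proves (16).

Average (16) at $\hat{\mathbf p}$ with the weights $\mathbf w$. Convexity of $\Psi_\theta$ gives $R(\hat{\mathbf p})\ge\Psi_\theta(\hat R)$. Finally, $\Psi_\theta$ is increasing and lies above its tangent lines $z/\theta$ and $z-\sigma(\theta)$, which yields (8). The form (2) of $\mathcal F$ was not used. ∎

### D. Proof of Theorem 2

The output is feasible because it is at most $\mathbf p^0$. If $\bar\theta=1$, then $\mathbf q^0=\mathbf 1$ and $\mathbf p^0$ is optimal. Assume $\bar\theta>1$, and let $\mathbf p^\star$ be optimal, with temperatures $\mathbf q^\star$. We move $\mathbf p^\star$ into the box in (9) and then bound the error of (9).

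*Truncation.* Put $X_l=(1+p_l^\star)/(1+p_l^0)$. First-order optimality of $\mathbf p^0$ gives $\sum_lw_lX_l\le1$. (If $\mathbf p^0$ is only $\epsilon$-optimal, a step of fraction $\sqrt\epsilon$ towards $\mathbf p^\star$ gives the bound $1+\sqrt\epsilon\,(1+D^2/2)$, where $D$ is the diameter of $\mathcal F$.)

Let $m_l=\min\{p_l^\star,p_l^0\}$. Since $q_l^\star\ge1$,

$$\log\frac{q_l^\star+p_l^\star}{q_l^\star+m_l}\le\max\{0,\log X_l\}\le\frac{X_l}e.$$

Hence $\sum_lw_l\log(1+m_l/q_l^\star)\ge R^\star-1/e$.

*Power floor.* Put $p'_l=\max\{m_l,p_l^0/\bar\theta\}$. Then $\mathbf p'$ lies in the box, and $\mathbf p'\le\mathbf p^\star+\mathbf p^0/\bar\theta$. Its temperatures satisfy

$$q_l'\le q_l^\star+q_l^0/\bar\theta\le q_l^\star(1+q_l^0/\bar\theta).$$

Multiplying a temperature by a factor $y\ge1$ lowers the rate by at most $\log y$. Jensen's inequality gives $\sum_lw_l\log(1+q_l^0/\bar\theta)\le\log2$, so

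$$R(\mathbf p')\ge R^\star-1/e-\log2. \tag{18}$$

*Chord error.* Let $f(x)=\log(1+e^x)$. We show that on any interval of length $\ell$, the chord of $f$ exceeds $f$ by at most $\log\cosh(\ell/4)$.

The excess at a given point equals $\int\Lambda f''$, where $\Lambda$ is a tent function on the interval with height at most $\ell/4$. For $0\le y\le\ell/4$, the set $\{\Lambda>y\}$ is empty or an interval of length at most $\ell-4y$. The function $f''$ is even and decreasing in $|x|$. Its integral over an interval of length $b$ is thus at most $f'(b/2)-f'(-b/2)=\tanh(b/4)$. The excess is therefore at most

$$\int_0^{\ell/4}\tanh(\ell/4-y)\,dy=\log\cosh(\ell/4).$$

On the box, a user with $p_l^0=0$ has rate zero. For any other user, $\log\gamma_l$ lies in $[\log p_l^0-\ell_l,\ \log p_l^0]$, and $\beta_l$ is the slope of the chord of $f$ on this interval. Thus (9) maximizes the weighted sum of the chords, and its solution $\mathbf p$ satisfies

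$$R(\mathbf p)\ge R(\mathbf p')-\sum_lw_l\log\cosh(\ell_l/4). \tag{19}$$

Finally, $\log\cosh(\ell/4)=\ell/4+\log\frac{1+e^{-\ell/2}}2$. We have $\ell_l\ge\log\bar\theta$, and $\sum_lw_l\ell_l\le2\log\bar\theta$ by Jensen's inequality. The sum in (19) is therefore at most $\log\frac{1+\sqrt{\bar\theta}}2$. Combining this with (18) gives (10). ∎

### E. Proof of Lemma 3

(a) A fraction $\alpha$ of the users contain $i$. No two of them are disjoint, so each has temperature $1$. Any other user is disjoint from exactly $\binom{k-t-1}{t-1}$ active users and has temperature $\theta$.

(b) Suppose that $\alpha\kappa<1$. The disjointness graph is the Kneser graph, which has degree $\binom{k-t}t$ and least eigenvalue $-\binom{k-t-1}{t-1}$ [20]. Hence $\mathbf C=\mathbf F+(\kappa/P)\mathbf I$ is symmetric, entrywise nonnegative and positive semidefinite. Also, $\mathbf C\mathbf 1=\rho\mathbf 1$ with $\rho=\kappa/(\alpha P)$. We compare the cell with a network that has gain matrix $\mathbf C$ (see [21] for the role of semidefinite gain matrices in SINR regions).

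By continuity, assume $\mathbf 0<\mathbf p\le\alpha P\mathbf 1$. Put $\nu=1-\alpha\kappa>0$ and $\mathbf y=\nu\mathbf 1+\mathbf C\mathbf p$. Then

$$\mathbf q=\mathbf 1+\mathbf C\mathbf p-(\kappa/P)\mathbf p\ge\mathbf y,$$

so $\gamma_S\le\delta_S:=p_S/y_S$. The matrix $\mathbf H=\operatorname{diag}(1/\delta_S)-\mathbf C$ satisfies $\mathbf H\mathbf p=\nu\mathbf 1$. It is positive semidefinite, because

$$\mathbf x^\top\mathbf H\mathbf x=\nu\sum_S\frac{x_S^2}{p_S}+\frac12\sum_{S,T}C_{ST}\,p_Sp_T\Big(\frac{x_S}{p_S}-\frac{x_T}{p_T}\Big)^2.$$

Let $\langle\cdot\rangle$ denote the average over the cell. Since $\mathbf C$ is positive semidefinite with eigenvector $\mathbf 1$, we have $\boldsymbol\delta^\top\mathbf C\boldsymbol\delta\ge\rho N\langle\delta\rangle^2$. The Cauchy–Schwarz inequality $(\boldsymbol\delta^\top\mathbf H\mathbf p)^2\le(\boldsymbol\delta^\top\mathbf H\boldsymbol\delta)(\mathbf p^\top\mathbf H\mathbf p)$ now gives

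$$(\nu N\langle\delta\rangle)^2\le N\langle\delta\rangle\big(1-\rho\langle\delta\rangle\big)\cdot\nu N\langle p\rangle.$$

Rearranging,

$$\langle\gamma\rangle\le\langle\delta\rangle\le\frac{\langle p\rangle}{\nu+\rho\langle p\rangle}\le\frac{\alpha P}{\nu+\kappa}=\frac{\alpha P}{\theta-\alpha\kappa}.$$

By Jensen's inequality, the average rate is at most $R_{\rm no}$.

Suppose instead that $(t,k,P)=(1,2,\kappa)$. There are two users, with $F_{12}=F_{21}=1$. The exponential of their sum rate is

$$\frac{(1+p_1+p_2)^2}{(1+p_1)(1+p_2)}.$$

This is convex in each variable separately, so its maximum on $[0,\kappa/2]^2$ is at a vertex. The vertex values are $1$, $(1+\theta)/2$ and $(2\theta/(1+\theta))^2=e^{2R_{\rm no}}$. The last is the largest when

$$(1+\theta)^3-8\theta^2=(\theta-1)(\theta^2-4\theta-1)\le0,$$

which holds for $1<\theta\le2+\sqrt5$. ∎

### F. Proof of Theorem 3

We use the following result.

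*Theorem 6 (Guruswami and Lee [15]):* For all integers $Q,k\ge2$ and every $\eta>0$, it is NP-hard to distinguish the following cases for a $Qk$-uniform hypergraph $(V,E)$.

- *Yes:* Some $k$-coloring of $V$ uses every color at least $Q-1$ times in every hyperedge.
- *No:* Every set containing at least a fraction $\eta$ of the vertices contains a hyperedge.

*Construction.* Put $\mu=(\alpha+1/Q)P$. For each vertex $u$, create a cell of secondary users $(u,S)$. Different cells do not interfere. For each hyperedge $e$ and each $t$-subset $S$, create a primary user $(e,S)$ that interferes with nobody and has temperature

$$q_{(e,S)}=1+\frac{\kappa}{Qk\mu}\sum_{u\in e}p_{(u,S)}.$$

Impose $p_l\le P$ and $q_l\le\theta$ on all users. The limit at $(e,S)$ reads

$$\sum_{u\in e}p_{(u,S)}\le Qk\mu=(Qt+k)P. \tag{20}$$

The secondary users share the weight $1-\eta$ equally, and the primary users share the weight $\eta$. The network has polynomial size.

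*Yes case.* Give $(u,S)$ power $P$ if the color of $u$ lies in $S$, and silence all other users. A hyperedge has at most $Qk-(k-t)(Q-1)\le Qt+k$ vertices with color in $S$, so (20) holds. By Lemma 3(a), this allocation is feasible and has value $(1-\eta)R_{\rm yes}$.

*No case.* Let $\mathbf p$ be feasible. For each $S$, the set $\{u\mid p_{(u,S)}>\mu\}$ contains no hyperedge, by (20). It therefore contains less than a fraction $\eta$ of the vertices. In all but a fraction $N\eta$ of the cells, every power is thus at most $\mu$.

Let $\psi(\mu)$ be the largest average rate of a cell with powers in $[0,\mu]$. Every rate in the network is at most $\log(1+P)$, so

$$R(\mathbf p)\le\psi(\mu)+(N+1)\,\eta\log(1+P).$$

The function $\psi$ is continuous, and $\psi(\alpha P)\le R_{\rm no}$ by Lemma 3(b). Taking $Q$ large and $\eta$ small gives the stated gap.

*Positive gains.* Add $\eta\kappa/(LP)$ to every off-diagonal entry of $\mathbf F$. This shrinks the feasible set and lowers the rates, so the bound in the No case survives. In the Yes case, multiply the powers by $1-\eta$. All temperatures are then at most $1+(1-\eta)\kappa+\eta\kappa=\theta$. Each active user has SINR at least $(1-\eta)P/(1+\eta\kappa)$, which tends to $P$ as $\eta\to0$. ∎

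### G. Proof of Corollary 1

(a) Write $z=c(W)$ with $1<W\le W_0$. At $\alpha=\alpha(W)$ and $P=W-1$, (12) and (15) give $R_{\rm yes}=z$ and $R_{\rm no}=\Psi_\theta(z)$. Choose a rational $P$ slightly above $W-1$, and then a rational $\alpha$ slightly below $\alpha(W)$, so that

$$R_{\rm yes}>z,\qquad R_{\rm no}<\Psi_\theta(z)+\epsilon.$$

We have $\alpha<\min\{1/2,1/\kappa\}$, so Theorem 3 applies. With a small enough tolerance in that theorem, the supposed algorithm would distinguish its two cases.

(b) By Lemma 2, $\Psi_\theta(z)/z\to1/\theta$ as $z\to0$. Hence $\lambda z>\Psi_\theta(z)$ for some $z\in(0,c_0]$, and (a) applies.

(c) The upper bound is Theorem 1. With $(t,k,P)=(1,2,\kappa)$, Theorem 3 gives

$$\Delta^\star(\theta)\ge R_{\rm yes}-R_{\rm no}=\log\frac{1+\theta}{2\sqrt\theta}=g(1/2),$$

where $g$ is defined in (17). Put $h=\frac12\log\theta$ and $\tau=2\kappa/(1+\theta)=2\tanh h$. The maximizer of $g$ lies in $[0,1/2]$, where $g''\le-\tau^2$. Also, $g'(1/2)=\tau-2h$. Therefore

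$$\sigma(\theta)-g(1/2)\le\frac{(2h-\tau)^2}{2\tau^2}=\frac{(h\coth h-1)^2}2\le\frac{h^4}{18}=\frac{(\log\theta)^4}{288},$$

using $1\le h\coth h\le1+h^2/3$. Finally, $g(1/2)=\log\cosh h\sim h^2/2$ as $h\to0$. ∎

### H. Proof of Theorem 4

By the Nemhauser–Trotter theorem [22], approximating vertex cover reduces, with the same ratio, to an induced subgraph whose minimum cover contains at least half of its vertices. Take such a graph, with $L$ vertices, maximum degree at most $d$, adjacency matrix $\mathbf A$ and independence number $\iota$.

Put $\mathbf F=\mathbf A/d$ and $w_l=1/L$, and impose $p_l\le\kappa$. Assumption 1 holds. Giving full power to a maximum independent set shows that $R^\star\ge(\iota/L)\log\theta$.

For a feasible $\mathbf p$, let $I=\{l\mid\gamma_l>d\}$. If $l\in I$ and $j$ is adjacent to $l$, then $p_l>dq_l>p_j$. Two adjacent vertices therefore cannot both lie in $I$. Moreover,

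$$R(\mathbf p)\le\frac{|I|}L\log\theta+\log(1+d).$$

If (14) failed, some polynomial-time algorithm would have loss at most $\zeta\log\theta-\log(1+d)$. Its output would give $|I|\ge\iota-\zeta L$. The complement of $I$ would then be a cover of size at most $L-\iota+\zeta L\le(1+2\zeta)(L-\iota)$, contrary to the hypothesis. ∎

### I. Proof of Theorem 5

Let $\alpha=t/k\in(0,1)$ and $P>0$ be any rationals, and take $Q$ large enough that $\mu\le P$. Use the construction in Appendix F with the gains inside the cells removed. Give each user $(u,S)$ a private interferer with power $p'_{(u,S)}\le P$ and gain $\kappa/P$, and require

$$p_{(u,S)}+p'_{(u,S)}\ge P.$$

The interferers and the primary users together share the weight $\eta$.

In the Yes case, use the same allocation as before, with $p'=P-p$. Its value is at least $(1-\eta)R_{\rm yes}$.

In the No case, all but a fraction $\eta$ of the users $(u,S)$ have power at most $\mu$. Each of these has temperature at least $\theta-\kappa\mu/P$. Hence

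$$R^\star\le\log\Big(1+\frac{\mu}{\theta-\kappa\mu/P}\Big)+2\eta\log(1+P),$$

which tends to $R_{\rm no}$ as $Q\to\infty$ and $\eta\to0$. The gap in (12) is thus NP-hard, to any tolerance, for every rational $\alpha\in(0,1)$. The proof of Corollary 1(a) now covers all $z\le c(\theta)$.

For $z>c(\theta)$, start from instances for which it is NP-hard to distinguish $R^\star\ge c(\theta)$ from $R^\star\le s(\theta)+\eta$. Multiply their weights by $1-\eta$. Add an isolated user of weight $\eta$, with a constant power limit $P'$ such that

$$0\le\eta\log(1+P')-\big(z-(1-\eta)c(\theta)\big)\le\eta.$$

The two cases become $R^\star\ge z$ and $R^\star\le z-(1-\eta)\sigma(\theta)+2\eta$. The last bound tends to $\Psi_\theta(z)$ as $\eta\to0$.

Finally, the case $z=c(\theta)$ shows that the optimal additive loss is at least $\sigma(\theta)$, and Theorem 1 gives the reverse inequality. ∎
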